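# When to Rewire an AI Cluster: Tight Competitive Ratios for Optical Circuits over a Static Expander

Claude

*Autonomous unpublished manuscript*

## Abstract

Optical circuit switches let an AI cluster change its wiring between training iterations, at a price. This paper determines, up to constant factors, how well an online policy can compete with the best offline sequence of wirings when both pay that price. There are $N$ pods, each with $r$ optical ports ($8\le r<N$), on top of a static $r$-regular expander. Circuits are integral and traffic is splittable. An iteration is a DAG, and its cost is either its critical-path length or its makespan under contention.

If pods may forward traffic over circuits, the optimal competitive ratio is
$$\Theta\!\left(\frac{\log N}{\log(r\log N)}\right),$$
whether switching is charged as a fixed downtime or per circuit. If a circuit carries only traffic between its own endpoints, and the downtime is fixed, the optimal ratio is $\Theta(\sqrt{\log_r N})$. One deterministic policy, whose running time we do not bound, attains both ratios. The lower bounds hold for randomised policies, even with a constant factor more ports. In particular, with forwarding and $r\ge\log N$, never reconfiguring is optimal up to a constant factor.

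The two regimes separate further if the offline running time may be multiplied only by a large constant. With direct routing, critical-path cost, fixed downtime and $2r$ ports, a factor $\Theta(\log_rN)$ on the offline switching cost is necessary and sufficient. With forwarding and constant $r$, a factor $\exp(\Omega(\sqrt{\log N\log\log N}))$ is necessary. The proof stores a Reed–Muller codeword in the offline wiring.

## 1 Introduction

### 1.1 Rewiring in LLM Training

The traffic of a large training job is highly structured, and the structure changes when jobs are placed, resized or re-routed. An optical circuit switch (OCS) can adapt the wiring between pods to this traffic [16, 20, 21]. Each change interrupts the job, so an operator must decide when a new wiring is worth its cost without knowing how long the present traffic will last.

Yoshizawa [22] formalises this decision. An iteration costs the critical-path length of its DAG, a reconfiguration costs a downtime $C$, and a threshold policy has bounded regret against an optimum that switches for free. That analysis uses fractional circuits, single-hop routing and no contention. As its author points out, it makes no comparison with the best policy that accounts for switching costs. We study that comparison, with integer circuits, multi-hop routing and contention.

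### 1.2 The Static Expander as a Reference Point

An $r$-regular expander on $N$ pods routes every demand within a factor $O(\log_rN)$ of any network of degree $O(r)$. Hence a cluster with such a fabric is $O(\log_rN)$-competitive without ever using its OCS. For constant $r$ this is far better than the randomised ratio $O(Nr\log N)$ obtained by treating wirings as the states of a uniform metrical task system [9]. The question is how much of the factor $\log_rN$ online reconfiguration can remove.

### 1.3 Online Reconfiguration: Known Results and the Open Problem

Avin and Schmid [2] proposed the competitive analysis of self-adjusting networks. The closest guarantees measure total route length:

- ReNets [3] compete with the best *static* topology on sparse demands.
- Line topologies admit a logarithmic lower bound [4].
- Online $b$-matching, which models direct circuits with a charge per link, has deterministic and randomised ratios of order $r$ and $\log r$ when links are sufficiently expensive [7, 8].

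Iteration time is governed by the most loaded link and does not decompose over pairs, so these results do not apply to it. Mhaisen and Iosifidis [17] obtain dynamic regret bounds under a fixed switching cost, for convex losses on convex domains. Zhou, Addanki and Apostolaki [23] optimise reconfigurations for an all-to-all collective known in advance. To our knowledge, the competitive ratio for congestion-based iteration time had not been determined, even for iterations with a single phase.

### 1.4 Contributions and Their Sources

All logarithms are binary. Throughout, $8\le r<N$ and
$$L=\frac{\log N}{\log r},\qquad \rho=\frac{\log N}{\log(r\log N)}.$$
The static fabric is an $r$-regular expander (Assumption 1). There are three main results.

**(I) The optimal ratio with forwarding (Theorems 4.6 and 5.4).** It is $\Theta(\rho)$, for every switching cost between a per-circuit charge and a fixed downtime. For constant $r$, reconfiguration therefore improves on the static guarantee by a factor of order $\log\log N$. For $r\ge\log N$ it improves on it by at most a constant.

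**(II) The optimal ratio with direct routing (Theorems 4.4 and 5.2).** Under fixed downtime it is $\Theta(\sqrt L)$. The same policy is optimal in (I) and (II). It accumulates critical traffic in one matrix and rewires for that matrix.

**(III) The price of constant slowdown (Theorems 5.2, 5.4 and 6.2).** Suppose that a policy pays at most $\alpha$ times the offline running time plus $R$ times the offline switching cost. With direct routing, critical-path cost, fixed downtime and $2r$ ports, the optimal trade-off is $R=\Theta(1+L/\alpha)$ for all $\alpha$ above an absolute constant. With forwarding and $O(r)$ ports, $R\ge(\log N)^{\Omega(\sqrt{\rho/\alpha})}$ whenever $\alpha$ is at most a small multiple of $\rho$.

Several ingredients are borrowed. Lemma 2.1 is a fractional form of classical expander routing [1, 10, 19]. Epochs and task splitting come from [9], and Section 6 uses online gradient descent [24]. Recovering a value by summing a polynomial along a line goes back to [6]. Doing so from an arbitrary initial state is the idea behind catalytic branching programs [13, 18], especially those of Cook and Mertz [11]. Horner's rule for short words appears in [5]. Reed–Muller codes were recently used for a lower bound on a different online problem, directed Steiner network [15].

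The new steps are the saturation argument of Section 4, the update direction of Section 6, and the realisation of a catalytic program as one evenly loaded wiring that an online policy cannot learn.

## 2 Background

### 2.1 Demands and Congestion

Let $V$ be the set of $N$ pods and $E$ the set of unordered pairs of distinct pods. A *demand* is a vector $D\in\mathbb R^E_{\ge0}$. Its *volume* and *peak* are
$$|D|=\sum_eD_e,\qquad \|D\|=\max_{u\in V}\sum_{e\ni u}D_e .$$
Traffic from a pod to itself is ignored. We identify a loopless multigraph $H$ with its vector of multiplicities, so $\|H\|$ is its maximum degree. Inequalities, minima and positive parts $(\cdot)_+$ of vectors are coordinatewise.

The *congestion* $\operatorname{cong}_H(D)$ is the least $\tau$ such that $D$ can be routed fractionally in $H$ with load at most $\tau$ on every edge. All links have unit bandwidth, so this is the time needed to deliver $D$.

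### 2.2 Routing in an Expander

**Assumption 1 (Static fabric).** The static fabric $X$ is an $r$-regular multigraph on $V$. Apart from the trivial eigenvalue, all eigenvalues of its random-walk matrix have absolute value at most $\sigma=r^{-1/10}$.

Non-bipartite Ramanujan graphs satisfy this assumption for $r\ge8$. Another fixed positive exponent would change only the constants. The next lemma says that the factor $L$ is paid on the average load of a pod, and not on the peak.

**Lemma 2.1 (Absorption).** *Under Assumption 1 there is an absolute constant $a\ge1$ such that every demand satisfies*
$$\operatorname{cong}_X(D)\le a\left(\frac{\|D\|}{r}+\frac{L\,|D|}{Nr}\right).$$

*Proof.* Put $d_u=\sum_{e\ni u}D_e$ and $\bar d=2|D|/N$. For $Q\subseteq V$,
$$\sum_{u\in Q}(d_u-\bar d)\le\frac{|V\setminus Q|}{N}\sum_{u\in Q}d_u\le\|D\|\,\frac{|Q|\,|V\setminus Q|}{N}.$$
By the spectral bound, at least $(1-\sigma)r|Q||V\setminus Q|/N$ edges leave $Q$. The max-flow min-cut theorem therefore gives a flow of congestion at most $\|D\|/((1-\sigma)r)\le6\|D\|/r$ in which $d_u$ units start at each pod $u$ and $\bar d$ units end at every pod. Decompose it into paths, allowing paths of length zero.

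Next, every pod spreads its $\bar d$ units evenly over $V$. Let $t=\lceil10\log(2N)/\log r\rceil\le21L$. Every $t$-step transition probability is at least $1/N-\sigma^t\ge1/(2N)$. Starting $2\bar d$ units of $t$-step random walk at every pod thus delivers at least $\bar d/N$ between each ordered pair, and we discard the surplus. The load on an edge is at most $4\bar dt/r\le168L|D|/(Nr)$.

After both stages, the $d_u$ units of each pod $u$ are spread uniformly over $V$. To route the pair $\{u,u'\}$, follow a proportional share of size $D_{\{u,u'\}}$ of the flow from $u$, and then the corresponding share of the flow from $u'$ backwards. ∎

## 3 Model: Wirings, DAG Cost, and Competitive Ratio

### 3.1 Wirings and Routing Regimes

A *wiring* is an element of $\mathcal W_r=\{x\in\mathbb Z^E_{\ge0}:\|x\|\le r\}$. The duration $T_x(D)$ of a communication phase depends on the routing regime.

- **Forwarding.** Paths may mix circuits and static links: $T_x(D)=\operatorname{cong}_{X+x}(D)$.
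- **Direct routing.** A circuit carries only traffic between its endpoints, and the remainder uses the static fabric:
$$T_x(D)=\min\{\tau\ge0:\operatorname{cong}_X((D-\tau x)_+)\le\tau\}.$$

These are known as non-segregated and segregated routing [12]. In both regimes, the demands deliverable in unit time form a closed, convex, downward-closed set. Hence $T_x$ is monotone, positively homogeneous and subadditive. Moreover, for $x\in\mathcal W_r$,
$$\frac{\|D\|}{2r}\le\operatorname{cong}_{X+x}(D)\le T_x(D)\le\operatorname{cong}_X(D).\tag{1}$$
The last two inequalities hold for any number of ports.

### 3.2 Iterations and Critical Demand

An *iteration* is a finite DAG. Each node is either a compute node with a fixed duration or a communication node with a demand. Its cost $J(x)$ is defined in one of two ways.

- **Critical path.** As in [22], a communication node with demand $D$ lasts $T_x(D)$, and $J(x)$ is the length of a longest path.
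- **Makespan.** A schedule is a finite sequence of slots. In a slot of length $\tau$, nodes whose predecessors finished in earlier slots may perform fractions of their work. Each compute node performs at most $\tau$ units, and the *sum* $D$ of all traffic sent must satisfy $T_x(D)\le\tau$. Then $J(x)$ is the least total length of a schedule that finishes all nodes.

The second definition accounts for contention. Its minimum is attained, because the slots between consecutive completions can be merged. Unless stated otherwise, our results hold for both definitions. For a single communication node, both give $T_x(D)$.

The *critical demand* $\Delta(J,x)$ is the sum of the demands on a longest path under $x$ in the first case, and the sum of all demands in the second.

**Lemma 3.1 (Comparison).** *For all wirings $x,y$ there is a decomposition $\Delta(J,x)=\sum_kD_k$ into demands such that*
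$$\sum_kT_y(D_k)\le J(y),\qquad J(x)\le J(y)+\sum_kT_x(D_k).$$

*Proof.* For the critical-path cost, take the demands on the chosen path. Its communication time under $y$ and its compute time are each at most $J(y)$. For the makespan, take the traffic of the slots of an optimal schedule under $y$. Lengthening slot $k$ by $T_x(D_k)$ makes this schedule feasible under $x$. ∎

### 3.3 Switching Costs and Competitiveness

Starting from $x_0=0$, a policy sees iteration $t$ and then chooses $x_t$. It pays
$$S(\mathbf x)=\sum_tJ_t(x_t)\quad\text{for service and}\quad M(\mathbf x)=\sum_t\mu(x_{t-1},x_t)\quad\text{for switching.}$$

**Definition 3.2 (Admissible switching cost).** Let $C>0$. The cost $\mu$ is *admissible* if $\mu(x,x)=0$ and
$$C\min\Bigl\{1,\frac{|(x'-x)_+|}{Nr}\Bigr\}\le\mu(x,x')\le C .$$

This includes the *fixed downtime* $\mu(x,x')=C\,\mathbf 1[x\ne x']$. On $\mathcal W_r$ it also includes a charge of $C/(Nr)$ for each circuit added or removed.

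**Definition 3.3 (Competitiveness).** Let $\alpha,R\ge1$. A policy is *$(\alpha,R)$-competitive* if there is a constant $c_0$ such that, for every finite sequence of iterations and every *comparator* $\mathbf y$ with $y_0=0$ and $y_t\in\mathcal W_r$,
$$\mathbb E[S(\mathbf x)+M(\mathbf x)]\le\alpha S(\mathbf y)+R\,M(\mathbf y)+c_0 .$$
It is *$\alpha$-competitive* if it is $(\alpha,\alpha)$-competitive. The iterations do not depend on the random choices of the policy. A policy *with $\kappa r$ ports* chooses from $\mathcal W_{\kappa r}$, while the comparator remains in $\mathcal W_r$.

Since $|D|\le N\|D\|/2$, Lemma 2.1 and (1) give $\operatorname{cong}_X(D)\le a(2+L)T_y(D)$. By Lemma 3.1, the static policy $x_t\equiv0$ is therefore $O(L)$-competitive.

**Theorem 3.4 (Optimal competitive ratios).** *Let $8\le r<N$ and let Assumption 1 hold. For deterministic and for randomised policies with $r$ ports and unrestricted computation, the optimal competitive ratio is*

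1. *$\Theta(\rho)$ with forwarding, for every admissible switching cost;*
2. *$\Theta(\sqrt L)$ with direct routing and fixed downtime.*

*The implied constants are absolute.*

Section 4 proves the upper bounds and Section 5 the lower bounds.

**Remark 3.5 (Why the fabric is a routed network).** Our static fabric differs from that of [22], where each pair has a private capacity $b_0+cx_e$. In that model, never reconfiguring is $\Lambda$-competitive with $\Lambda=1+rc/b_0$. This is optimal up to a constant if the downtime is fixed, all ports may be used, $\Lambda\le N/4$ and $r\le N/8$.

To see this, present $\lfloor\Lambda\rfloor$ iterations, each sending $b_0C$ between two uniformly random pods not used before. With probability at least $1/2$ the policy has no circuit there, and it then pays at least $C$. A comparator that wires all these pairs at once pays at most $2C$ in total. Repeating the round gives a ratio of at least $\lfloor\Lambda\rfloor/4$.

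## 4 The Accumulation Policy and Its Competitive Ratio

### 4.1 Blocks and Epochs

In all upper bounds we charge the policy the full price $C$ for every change.

**Lemma 4.1 (Splitting).** *For such upper bounds it suffices to treat iterations with $J_t(x)\le C$ for all $x$.*

*Proof.* By (1), $J_t(x)\le J_t(0)$. Replace iteration $t$ by $k=\max\{1,\lceil J_t(0)/C\rceil\}$ copies, with volumes and durations divided by $k$. Simulate the policy on the copies, and serve the real iteration with the cheapest wiring used for them. The service cost does not increase. The real wirings form a subsequence of the simulated ones, so the number of changes does not increase either. A comparator that holds $y_t$ on all copies keeps its costs. ∎

From now on we assume this bound. A *block* is a sequence of iterations served with one wiring. It is *complete* as soon as its service cost reaches $C$, and it then costs less than $2C$. A policy that changes its wiring only between blocks, and completes $n$ blocks, satisfies
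$$S(\mathbf x)+M(\mathbf x)\le3Cn+C.\tag{2}$$

**Algorithm 1 (Accumulation policy).** Start with $A=0$ and $x=0$, and repeat the following steps.

1. Serve one block with $x$, adding $\Delta(J_t,x)$ to $A$ for each of its iterations.
2. If some $x'\in\mathcal W_r$ has $T_{x'}(A)\le C$, set $x\leftarrow x'$.
3. Otherwise, end the current *epoch* and set $A\leftarrow0$.

At the start of every block we have
$$T_x(A)\le C.\tag{3}$$

### 4.2 The Saturation Argument

By (3), the policy serves a pair quickly once that pair has accumulated enough traffic. By Lemma 2.1, the other pairs delay it only if their total volume is large. In that case they move substantially towards saturation. It remains to limit the pairs that the comparator can exploit.

**Definition 4.2 (Envelope).** A vector $w\in\mathbb R^E_{\ge0}$ is a *$\gamma$-envelope* for a wiring $y$ if every demand $D$ satisfies
$$\operatorname{cong}_X\bigl((D-T_y(D)\,w)_+\bigr)\le\gamma\,T_y(D).$$

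**Lemma 4.3 (Saturation).** *Consider $n$ consecutive complete blocks in one epoch. Let $S'$ be the comparator's service cost on them, and let $w$ be a $\gamma$-envelope for every wiring it uses there. Then, for every $\beta>0$,*
$$nC\le(1+2a+\gamma+\beta)\,S'+\frac{2aL\,|w|}{\beta Nr}\,C .$$

*Proof.* Fix one block. Let $x$ be its wiring and $s$ the comparator's service cost on it. Let $A$ and $A^+$ be the accumulated demand at its start and at its end, before any reset.

Apply Lemma 3.1 to each iteration. This gives $A^+-A=\sum_kD_k$. Writing $\tau_k$ for the duration of $D_k$ under the comparator's wiring at that iteration, we have
$$\sum_k\tau_k\le s,\qquad C\le s+\sum_kT_x(D_k).$$

Call $e$ *saturated* if $A_e\ge Cw_e/\beta$. Write
$$D_k=(D_k-\tau_kw)_++P_k+U_k,$$
where $P_k$ and $U_k$ are the restrictions of $\min\{D_k,\tau_kw\}$ to the saturated and the unsaturated pairs. We bound the duration of each part under $x$.

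- The first part takes at most $\gamma\tau_k$, by (1) and the envelope property.
- Since $P_k\le(\beta\tau_k/C)A$, invariant (3) gives $T_x(P_k)\le\beta\tau_k$.
- By (1), $\|U_k\|\le\|D_k\|\le2r\tau_k$. Lemma 2.1 then gives $T_x(U_k)\le2a\tau_k+aL|U_k|/(Nr)$.

With $U=\sum_kU_k$, subadditivity yields
$$C\le(1+2a+\gamma+\beta)s+\frac{aL}{Nr}|U|.\tag{4}$$

Define the monotone potential $\Phi(A)=\sum_e\min\{A_e,2Cw_e/\beta\}$. We claim that (4) remains true with $\Phi(A^+)-\Phi(A)$ in place of $|U|$. If $s>C/\beta$, the first term already exceeds $C$. If $s\le C/\beta$, every $e$ in the support of $U$ has $A_e<Cw_e/\beta$ and $U_e\le sw_e\le Cw_e/\beta$. Since $A^+\ge A+U$, it follows that $\Phi(A^+)-\Phi(A)\ge|U|$.

Now sum over the blocks. The potential telescopes and lies in $[0,2C|w|/\beta]$. ∎

### 4.3 Direct Routing

**Theorem 4.4 (Upper bound, direct routing).** *Under Assumption 1, with direct routing and fixed downtime, Algorithm 1 is $O(\sqrt L)$-competitive.*

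*Proof.* Write $S=S(\mathbf y)$ and $M=M(\mathbf y)$. Call a complete block *interrupted* if $y_t\ne y_{t-1}$ at one of its iterations. There are at most $M/C$ such blocks.

Suppose that an epoch ends and contains no interrupted block. The comparator then uses one wiring $y$ throughout it, and the final matrix satisfies $T_y(A)>C$. By Lemma 3.1 and subadditivity, the comparator's service cost in the epoch exceeds $C$. So at most $(S+M)/C$ epochs end.

A *run* is a maximal sequence of consecutive uninterrupted complete blocks within an epoch. The number of runs is at most the number of epochs plus the number of interrupted blocks, hence at most $1+(S+2M)/C$.

On a run the comparator uses a single wiring $y$. By the definition of direct routing, $y$ is a $1$-envelope for itself, and $|y|\le Nr/2$. Apply Lemma 4.3 with $\beta=\sqrt L$ to every run, and add the interrupted blocks. The total number $n$ of complete blocks satisfies $nC=O(\sqrt L)(S+M+C)$. Conclude by (2). ∎

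### 4.4 Forwarding

With forwarding, the envelope consists of the pairs that are close in the comparator's network. Under a per-circuit charge, it must also survive small changes to that network.

**Lemma 4.5 (Nearby wirings).** *Assume forwarding, and let $y^\circ,y\in\mathcal W_r$ satisfy $|(y-y^\circ)_+|\le Nr/\sqrt L$.*

1. *Every demand satisfies $T_{y^\circ}(D)\le3a\sqrt L\,T_y(D)$.*
2. *Let $\ell\ge1$ be an integer. Put $w_e=2r$ if the endpoints of $e$ are at distance less than $\ell$ in $X+y^\circ$, and $w_e=0$ otherwise. Then $|w|\le N(2r)^\ell$, and $w$ is an $a(2+\sqrt L+L/\ell)$-envelope for $y$.*

*Proof.* Fix a routing of $D$ in $X+y$ with congestion $\tau=T_y(D)$. On each pair $e$, call $(y_e-y^\circ_e)_+$ of the circuits *new*.

(1) The loads on the new circuits form a demand of peak at most $r\tau$ and volume at most $\tau Nr/\sqrt L$. Reroute it through $X$. By Lemma 2.1, the result is a routing of $D$ in $X+y^\circ$ with congestion at most $(1+a+a\sqrt L)\tau$.

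(2) At most $\frac N2\sum_{j=1}^{\ell-1}(2r)^j\le N(2r)^{\ell-1}$ pairs are at distance less than $\ell$, which bounds $|w|$. Since $D_e\le2r\tau$, the demand $D'=(D-\tau w)_+$ is the restriction of $D$ to the remaining pairs. Every path serving such a pair uses a new circuit or has at least $\ell$ edges. As $X+y$ has at most $Nr$ edges,
$$|D'|\le\frac{\tau Nr}{\sqrt L}+\frac{\tau Nr}{\ell}.$$
Also $\|D'\|\le2r\tau$, and Lemma 2.1 gives the claim. ∎

**Theorem 4.6 (Upper bound, forwarding).** *Under Assumption 1, with forwarding and any admissible switching cost, Algorithm 1 is $O(\rho)$-competitive.*

*Proof.* Again write $S=S(\mathbf y)$ and $M=M(\mathbf y)$. Scan the complete blocks, adding the comparator's switching cost in each to a counter. Whenever the counter reaches $C/\sqrt L$, call the current block *interrupted* and reset the counter. There are at most $\sqrt L\,M/C$ interrupted blocks.

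During consecutive uninterrupted blocks the comparator spends less than $C/\sqrt L$ on switching. By admissibility it adds fewer than $Nr/\sqrt L$ circuits. Thus Lemma 4.5 applies to all its wirings there, with $y^\circ$ the first of them.

If an epoch ends and contains no interrupted block, then $T_{y^\circ}(A)>C$. By Lemma 3.1, Lemma 4.5(1) and subadditivity, the comparator's service cost in that epoch exceeds $C/(3a\sqrt L)$. Defining runs as before, we conclude that there are $O(1+\sqrt L(S+M)/C)$ runs.

Choose
$$\ell=1+\Bigl\lfloor\frac{\log L}{4\log(2r)}\Bigr\rfloor,\qquad\beta=\frac L\ell .$$
On each run, apply Lemma 4.3 with the envelope of Lemma 4.5(2). The additive term for one run is at most
$$4a\ell(2r)^{\ell-1}C\le4a\ell L^{1/4}C.$$
Summing over the runs and adding the interrupted blocks gives
$$nC=O\Bigl(\frac L\ell+\sqrt L\Bigr)S+O\bigl(\ell L^{3/4}\bigr)(S+M+C).$$
Since $\ell\le1+\log L$, both coefficients are $O(L/\ell)$.

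Finally, $\ell=\Omega(\log(rL)/\log r)$, so $L/\ell=O(\log N/\log(rL))$. For $r\ge8$ we have $rL\ge(r\log N)^{1/3}$. Hence $L/\ell=O(\rho)$, and (2) completes the proof. ∎

## 5 Lower Bounds: Hidden Cycles and Hidden Codes

### 5.1 Setting

Fix $\kappa\ge1$. In this section the policy may be randomised and has $\kappa r$ ports. The fabric $X$ may be any $r$-regular multigraph. Every iteration consists of one communication node.

Each input is a sequence of independent, identically distributed *rounds*. Averaging Definition 3.3 over the input and letting the number of rounds grow removes the constant $c_0$. It therefore suffices to compare expected costs per round.

**Lemma 5.1 (Unpredictable targets).** *There are constants $b\ge1$ and $L_0$, depending only on $\kappa$, such that the following holds for $L\ge L_0$. Fix $x\in\mathcal W_{\kappa r}$ and $Q\subseteq V$. Let $\varphi:Q\to V$ be random, with each $\varphi(u)$ uniform on a set of at least $N^{1/3}$ pods. Let $D$ send $v$ units from $u$ to $\varphi(u)$ for each $u\in Q$. Then, with probability at least $1/2$, every $x'\in\mathcal W_{\kappa r}$ satisfies*
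$$\operatorname{cong}_{X+x'}(D)\ge\frac{v|Q|}{2\bigl(|(x'-x)_+|+bNr/L\bigr)}.$$

*Proof.* Put $r'=(\kappa+1)r$ and $\ell_0=\lfloor\log N/(4\log r')\rfloor$. Since $N\ge8^L$, we can choose $b$ and $L_0$ so that $N^{-1/12}\le1/4$, $\ell_0\ge1$ and $Nr'/(2\ell_0)\le bNr/L$.

In $X+x$, at most $(r')^{\ell_0}\le N^{1/4}$ pods lie at distance less than $\ell_0$ from $u$. So $\varphi(u)$ is among them with probability at most $1/4$. By Markov's inequality, with probability at least $1/2$, at least half of the pods in $Q$ have their target at distance $\ell_0$ or more.

Each path in $X+x'$ serving such a pod uses an added circuit or has at least $\ell_0$ edges. A routing of congestion $\tau$ must therefore satisfy
$$\frac{v|Q|}2\le\tau\,|(x'-x)_+|+\frac{\tau Nr'}{2\ell_0}.\qquad∎$$

The targets need not be independent of one another. This allows a single hidden symbol to determine all of them.

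### 5.2 Direct Routing

**Theorem 5.2 (Lower bound, direct routing).** *With direct routing and fixed downtime, every $(\alpha,R)$-competitive policy with $\kappa r$ ports has $\alpha R=\Omega(L)$, where the constant depends only on $\kappa$.*

*Proof.* Let $k=\lfloor L/(48b\alpha)\rfloor$. Since $\alpha,R\ge1$, we may assume that $L$ is large and $k\ge1$. Choose $k$ disjoint groups of $q=\lfloor N/k\rfloor$ pods, each identified with $\mathbb Z_q$. Then $q\ge N/(2k)\ge N^{1/3}$.

In a round, draw independent uniform $\theta_1,\dots,\theta_k\in\mathbb Z_q$. Iteration $i$ sends $v=4bkrC/L$ units from each $u$ in group $i$ to $u+\theta_i$.

The comparator switches once, placing $\lfloor r/2\rfloor$ circuits between each $u$ and its target. It serves each iteration in time at most $3v/r$, so its service cost per round is at most $12bk^2C/L$.

The policy's wiring before iteration $i$ is independent of $\theta_i$. On the event of Lemma 5.1, the policy either switches or takes time at least $vL/(4bkr)=C$. Its expected cost per round is thus at least $kC/2$. Hence
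$$\frac k2\le\frac{12b\alpha k^2}{L}+R\le\frac k4+R,$$
and $R\ge k/4\ge L/(384b\alpha)$. ∎

Taking $\alpha=R$ and using Theorem 4.4 proves Theorem 3.4(2).

### 5.3 A Wiring That Stores a Code

In the preceding construction, each iteration reveals part of the comparator's wiring. With forwarding, one wiring can serve many independent demands, each involving all of its pods.

**Lemma 5.3 (Hidden table).** *Let $p$ be prime and $n\ge p-1$ odd. Put*
$$K=\Bigl\lfloor\frac n{p-1}\Bigr\rfloor^{p-1},\qquad h=\Bigl\lceil\frac{5\log(2n)}{\log r}\Bigr\rceil .$$
*For every table of $K$ entries $\theta_i\in\mathbb F_p^n$, there is a multigraph $y$ on $\mathbb F_p^n\times\mathbb F_p^n$ of maximum degree at most $r$ with the following property. For each $i$, the demand that sends $v$ units from every $(\xi,\zeta)$ to $(\xi,\zeta+\theta_i)$ has congestion at most $256p^2hv/r$ in $y$.*

*Proof.* *(i) The code.* Index the coordinates of $\xi$ by $\mathbb Z_n$, with unit vectors $\mathbf e_j$. Choose disjoint sets $I_1,\dots,I_{p-1}\subseteq\mathbb Z_n$ of size $\lfloor n/(p-1)\rfloor$, and index the table by $i=(i_1,\dots,i_{p-1})\in I_1\times\dots\times I_{p-1}$. Define
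$$f(\xi)=\sum_i\theta_i\,\xi_{i_1}\cdots\xi_{i_{p-1}},\qquad\mathbf d_i=\mathbf e_{i_1}+\dots+\mathbf e_{i_{p-1}}.$$
The polynomial $t\mapsto f(\xi+t\mathbf d_i)$ has degree at most $p-1$, and its coefficient of $t^{p-1}$ is $f(\mathbf d_i)=\theta_i$. The sum $\sum_{t\in\mathbb F_p}t^j$ equals $0$ for $0\le j<p-1$ and $-1$ for $j=p-1$. Therefore
$$\sum_{t\in\mathbb F_p}f(\xi+t\mathbf d_i)=-\theta_i\qquad\text{for every }\xi.\tag{5}$$

*(ii) The wiring.* Let $B$ be the largest power of two with $8(B-1)\le r$. Then $B\ge2$ and $r<16B\le B^5$, so $B^h\ge2n$. Consider the following permutations of the pods.

- $\mathrm{Read}$ maps $(\xi,\zeta)$ to $(\xi,\zeta-f(\xi))$.
- $\mathrm{Inc}_j$ maps $(\xi,\zeta)$ to $(\xi+\mathbf e_j,\zeta)$.
- $\mathrm{Rot}_s$ fixes $\zeta$ and acts linearly on $\xi$ by $\mathbf e_j\mapsto\mathbf e_{j+s}$.
- $\mathrm{Mul}$ fixes $\zeta$ and acts linearly on $\xi$ by $\mathbf e_j\mapsto\mathbf e_{Bj}$. It is a bijection because $n$ is odd.

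Join each pod $u$ by $B-1$ circuits to each of $\mathrm{Read}(u)$, $\mathrm{Inc}_0(u)$ and $\mathrm{Mul}(u)$. Join it by one circuit to $\mathrm{Rot}_\delta(u)$ for each $1\le\delta<B$. Omit loops. Each permutation contributes at most twice its multiplicity to a degree, so the maximum degree is at most $8(B-1)\le r$.

A word in these generators and their inverses defines a walk from every pod. Suppose that every pod sends $v$ units along the same word. After each letter every pod again holds $v$ units, because the letters are permutations. So each occurrence of a generator or its inverse adds load $v$ to each of that generator's bundles of circuits. For a random word, we split the flow according to its distribution and count occurrences in expectation.

*(iii) Short balanced words.* We have $\mathrm{Mul}\,\mathrm{Rot}_s\,\mathrm{Mul}^{-1}=\mathrm{Rot}_{Bs}$. If $0\le s<B^h$ has base-$B$ digits $s_0,\dots,s_{h-1}$, it follows that
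$$\mathrm{Rot}_s=\mathrm{Rot}_{s_0}\,\mathrm{Mul}\,\mathrm{Rot}_{s_1}\cdots\mathrm{Mul}\,\mathrm{Rot}_{s_{h-1}}\,\mathrm{Mul}^{-(h-1)}.\tag{6}$$
For $0\le j<n$, choose $s$ uniformly from $\{0,\dots,B^h/2-1\}$ and write
$$\mathrm{Inc}_j=\mathrm{Rot}_{s+j}\,\mathrm{Rot}_s^{-1}\,\mathrm{Inc}_0\,\mathrm{Rot}_s\,\mathrm{Rot}_{s+j}^{-1}.$$
Expand the four rotations by (6). Both $s$ and $s+j$ lie in $[0,B^h)$ and take each value with probability at most $2/B^h$. Hence each of their digits takes each value with probability at most $2/B$.

The resulting random word for $\mathrm{Inc}_j$ contains one letter $\mathrm{Inc}_0$ and at most $8h$ letters $\mathrm{Mul}^{\pm1}$. For each $\delta$, it contains at most $8h/B$ letters $\mathrm{Rot}_\delta^{\pm1}$ in expectation.

*(iv) The routing.* Compose maps from right to left. By (5), the word
$$\bigl(\mathrm{Inc}_{i_1}\cdots\mathrm{Inc}_{i_{p-1}}\,\mathrm{Read}\bigr)^p$$
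maps $(\xi,\zeta)$ to $(\xi,\zeta+\theta_i)$. It contains $p$ letters $\mathrm{Read}$ and fewer than $p^2$ increments. Expand the increments as in (iii), and divide the load of each bundle equally among its circuits. Every circuit then carries at most
$$\frac{8hp^2v}{B-1}\le\frac{16hp^2v}{B}\le\frac{256hp^2v}{r}.\qquad∎$$

### 5.4 Forwarding

**Theorem 5.4 (Lower bound, forwarding).** *For every $\kappa\ge1$ there is $c\in(0,1)$ with the following property. With forwarding and any admissible switching cost, every $(\alpha,R)$-competitive policy with $\kappa r$ ports and $1\le\alpha\le c\rho$ has*
$$R\ge(\log N)^{1+c\sqrt{\rho/\alpha}}.$$

*Proof.* *(i) Parameters.* Since $\log N\ge L\ge\rho\ge1/c$, a small $c$ makes $L$ and $N$ as large as we need. Put $c_1=(40960\,b)^{-1/2}$. By Bertrand's postulate, for small $c$ there is a prime $p\ge13$ with
$$\tfrac12c_1\sqrt{\rho/\alpha}\le p\le c_1\sqrt{\rho/\alpha}.$$
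In particular $p\le\sqrt{\log N}$. Let $n$ be the largest odd integer with $p^{2n}\le N$. Then $n>\log N/(2\log p)-2$. For large $N$ this gives
$$p^n>\frac{\sqrt N}{p^2}\ge N^{1/3},\qquad\Bigl\lfloor\frac n{p-1}\Bigr\rfloor\ge(\log N)^{1/3}.$$
So $K\ge(\log N)^{(p-1)/3}$ in Lemma 5.3. Since $2n\le\log N$, we also have
$$h\le1+\frac{5\log\log N}{\log r}\le\frac{5L}{\rho}.$$

*(ii) The input.* Place $\lfloor N/p^{2n}\rfloor$ disjoint copies of $\mathbb F_p^n\times\mathbb F_p^n$ in $V$. They cover a set $Q$ of at least $N/2$ pods. In a round, draw the $K$ table entries independently and uniformly. Present the $K$ demands of Lemma 5.3 one after another, on all copies simultaneously, with $v=rC/L^2$.

*(iii) The comparator.* It installs the multigraph of Lemma 5.3 on every copy at the start of the round, paying at most $C$. Its service cost in the round is at most
$$K\cdot\frac{256p^2hv}{r}\le\frac{1280p^2KC}{\rho L}.$$

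*(iv) The policy.* Earlier iterations depend only on other table entries, so the policy's wiring before iteration $i$ is independent of $\theta_i$. Each target is uniform on $p^n$ pods, and Lemma 5.1 applies.

On its event there are two cases. If the policy adds at least $Nr/L$ circuits, it pays at least $C/L$ for switching. Otherwise its service time is at least
$$\frac{vN/2}{2(1+b)Nr/L}\ge\frac{C}{8bL}.$$
Its expected cost per round is therefore at least $KC/(16bL)$.

*(v) Comparison.* Competitiveness and the choice of $p$ give
$$\frac K{16bL}\le\frac{1280\,\alpha p^2K}{\rho L}+R\le\frac K{32bL}+R.$$
As $L\le\log N$, $p\ge13$ and $N$ is large,
$$R\ge\frac{(\log N)^{(p-4)/3}}{32b}\ge(\log N)^{p/6}\ge(\log N)^{1+p/12}.$$
The theorem follows for $c\le c_1/24$. ∎

Since $\rho\le\log N$, Theorem 5.4 excludes $\alpha=R\le c\rho$. Together with Theorem 4.6, this proves Theorem 3.4(1). For constant $r$, $\kappa$ and $\alpha$ it also gives
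$$R\ge\exp\bigl(\Omega(\sqrt{\log N\log\log N})\bigr).$$

**Corollary 5.5 (No static fabric).** *Remove the static fabric, so that $T_x=\operatorname{cong}_x$. Fix $\varepsilon>0$, let $r\ge(\log N)^\varepsilon$, and suppose that a graph satisfying Assumption 1 exists on $V$. For every admissible switching cost, the optimal competitive ratio with $r$ ports is $\Theta(L)$, with constants depending on $\varepsilon$. It is attained by wiring that graph once and never changing it.*

*Proof.* Removing $X$ can only increase the comparator's cost, so the static bound $O(L)$ of Section 3.3 applies. The comparator in Theorem 5.4 never uses $X$, and removing $X$ can only increase the policy's cost. So the lower bound $\Omega(\rho)$ also applies. Finally, $\rho\ge L/(1+1/\varepsilon)$. ∎

## 6 Constant Slowdown with Direct Routing

We now match the whole trade-off of Theorem 5.2, using $2r$ ports. This section assumes direct routing, the critical-path cost and Assumption 1.

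### 6.1 The Update Direction

Give each pair $r$ circuit slots, and let
$$Z=\Bigl\{z\in[0,1]^{E\times\{1,\dots,r\}}:\ \sum_{e\ni u}\sum_jz_{e,j}\le r\ \text{ for all }u\in V\Bigr\}.$$
A wiring $y\in\mathcal W_r$ corresponds to the point $z^y\in Z$ with $z^y_{e,j}=\mathbf 1[j\le y_e]$. A point $z\in Z$ is rounded to the wiring $x(z)\in\mathcal W_{2r}$ given by $x(z)_e=\#\{j:z_{e,j}\ge1/2\}$. Points of $Z$ are nonnegative and satisfy $\|z\|_2^2\le Nr/2$, so $Z$ has squared Euclidean diameter at most $Nr$.

**Lemma 6.1 (A direction with small coordinates).** *Let $\beta\ge2a$ and $\lambda=aL/(Nr)$. Given $z\in Z$ and a demand $D$, put $T=T_{x(z)}(D)$. By linear programming one can find $g\ge0$ with $\|g\|_1\le T/2$, $\|g\|_\infty\le\lambda T/\beta$ and*
$$\langle g,z^y-z\rangle\ge\frac T4-\frac\beta2\,T_y(D)\qquad\text{for all }y\in\mathcal W_r.$$

*Proof.* Put $\tau=T/\beta$ and $x=x(z)$. If $T=0$, take $g=0$. If $\|D\|>r\tau$, then $T_y(D)>\tau/2$ by (1), and $g=0$ works again. Assume from now on that $T>0$ and $\|D\|\le r\tau$.

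Let $F=(D-\tau x)_+$. The definition of direct routing gives $T\le\max\{\tau,\operatorname{cong}_X(F)\}$, so $\operatorname{cong}_X(F)\ge T$. By linear programming duality there are prices $\pi\in\mathbb R^E_{\ge0}$ with
$$\langle\pi,F\rangle=\operatorname{cong}_X(F),\qquad\langle\pi,D'\rangle\le\operatorname{cong}_X(D')\quad\text{for all demands }D'.$$

Let $F'$ be the restriction of $F$ to the pairs with $\pi_e>\lambda$. Lemma 2.1 gives $\langle\pi,F'\rangle\le a\tau+\lambda|F'|$. The truncated prices $\bar\pi_e=\min\{\pi_e,\lambda\}$ therefore satisfy
$$\langle\bar\pi,F\rangle\ge T-a\tau\ge T/2.$$

Cut $D_e$ into the pieces $D_{e,j}=\min\{\tau,(D_e-(j-1)\tau)_+\}$ for $1\le j\le r$. They sum to $D_e$, since $D_e\le r\tau$. Those with $z_{e,j}<1/2$ sum to at least $F_e$. Hence the vector with coordinates
$$\bar\pi_e\,D_{e,j}\,\mathbf 1[z_{e,j}<1/2]$$
has $\ell_1$-norm at least $T/2$. Scale it down to norm exactly $T/2$ and call the result $g$. Then $\|g\|_\infty\le\lambda\tau$ and $\langle g,z\rangle\le T/4$.

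It remains to show that $\langle g,\mathbf 1-z^y\rangle\le\beta\tau^*/2$, where $\tau^*=T_y(D)$. If $\tau^*>\tau$, this follows from $\|g\|_1=\beta\tau/2$. If $\tau^*\le\tau$, then
$$\langle g,\mathbf 1-z^y\rangle\le\langle\pi,(D-\tau y)_+\rangle\le\operatorname{cong}_X((D-\tau^*y)_+)\le\tau^*,$$
and $\beta\ge2$. ∎

### 6.2 The Policy

**Algorithm 2 (Projected update).** Start with $z=0$, put $\eta=\beta/(8\lambda C)$, and repeat the following steps.

1. Serve one block with $x(z)$, selecting a critical path in each iteration.
2. Let $G$ be the sum of the vectors $g$ of Lemma 6.1 over the communication nodes on these paths.
3. Replace $z$ by the Euclidean projection of $z+\eta G$ onto $Z$.

**Theorem 6.2 (Optimal trade-off).** *Under Assumption 1, with direct routing, critical-path cost and fixed downtime, let $\beta\ge2a$. Algorithm 2 uses $2r$ ports and is $(24\beta,\ 3+96aL/\beta)$-competitive.*

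*Proof.* Apply Lemma 4.1, and define interrupted blocks as in Theorem 4.4. Consider an uninterrupted complete block in which the comparator uses $y$ and pays service cost $s$.

The compute time on the selected paths is at most $s$. So the policy's communication time on them lies between $C-s$ and $2C$. Their communication time under $y$ is at most $s$. Lemma 6.1 gives
$$\langle G,z^y-z\rangle\ge\frac C4-\beta s,\qquad\|G\|_2^2\le\|G\|_1\|G\|_\infty\le\frac{2\lambda C^2}\beta.$$
Projection does not increase the distance to $z^y$. The next point $z^+$ therefore satisfies
$$\|z^+-z^y\|_2^2\le\|z-z^y\|_2^2-2\eta\Bigl(\frac C8-\beta s\Bigr).$$

Sum over a maximal sequence of $n'$ consecutive uninterrupted complete blocks, on which the comparator pays service cost $S'$. The diameter bound yields
$$\frac{n'C}8\le\beta S'+\frac{Nr}{2\eta}=\beta S'+\frac{4aLC}\beta.$$
There are at most $M(\mathbf y)/C$ interrupted blocks and at most $1+M(\mathbf y)/C$ such sequences. Substituting into (2) proves the claim. ∎

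With $\beta=2a\sqrt L$, Algorithm 2 is $O(\sqrt L)$-competitive. Apart from longest-path computations, it solves only linear and convex quadratic programmes of size polynomial in $N$.

## 7 Discussion

**What determines the ratio.** The static expander absorbs traffic of small volume, so a policy is delayed only when many pods surprise it at once. With direct routing, each such surprise reveals a substantial part of the comparator's wiring, and few surprises are possible. With forwarding, paths of length $\ell$ join up to $N(2r)^\ell$ pairs. Lemma 5.3 shows that, already at $\ell=O(1+\log_r\log N)$, one wiring can serve more independent surprises than a policy can afford to follow. The larger ratio with forwarding reflects a stronger comparator, since forwarding never slows a given wiring.

**Limitations.**

- *Computation.* Step 2 of Algorithm 1 is a topology design problem for one demand matrix. A closely related problem is NP-hard [14]. We do not know whether the ratio $O(\rho)$ is attainable in polynomial time for constant $r$.
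- *Trade-offs.* With forwarding and constant $\alpha$, we have no upper bound matching Theorem 5.4. The tight bounds for direct routing are proved only for fixed downtime.
- *Fabric.* The policies use a static expander whose bandwidth per pod equals that of the OCS. Without it, Corollary 5.5 settles the ratio only for $r\ge(\log N)^\varepsilon$.
- *Model.* Traffic is observed exactly, is routed fractionally and incurs no per-hop latency. The results concern worst-case asymptotics with unoptimised constants. Reconfiguration can gain much more on predictable workloads.

## 8 Conclusion

Over a static expander, the optimal competitive ratio for OCS reconfiguration is $\Theta(\log N/\log(r\log N))$ with forwarding, and $\Theta(\sqrt{\log_rN})$ with direct routing and fixed downtime. Both are attained by rewiring for the accumulated critical traffic. Once pods forward traffic and have at least $\log N$ ports, any asymptotic improvement over the static expander must come from predictions or from assumptions on the workload.
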